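\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Nad}{N_{\mathrm{ad}}}
\newcommand{\Nna}{N_{\mathrm{na}}}
\newcommand{\wh}{\widehat}

\title{\LARGE\bf Bond-Dimension Thresholds for the Noise Penalty in\\ Single-Copy Structured Quantum State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured quantum state tomography (QST) reconstructs tensor-network states from polynomially many copies. When global depolarizing noise leaves a fraction $\eta$ of the signal, a recent unified analysis multiplies the sample complexity of every structured class by $\eta^{-2}$. We determine when single-copy measurements can avoid this factor. Consider $n$-qubit states of bond dimension $\chi\ge2$, a known $\eta\le1/2$, and a fixed small trace-norm accuracy. We prove that the number of copies necessary and sufficient for adaptive single-copy protocols is $\eta^{-1}+e^{-\Gamma}\eta^{-2}$, up to a factor polynomial in $n$, $\chi$, the rank and $\log(1/\eta)$. Here $\Gamma=\Theta(n/\chi)$ for matrix product states (MPSs) and their low-rank mixed extensions, and $\Gamma=n\chi^{-\Theta(\log\chi)}$ for projected entangled-pair states (PEPSs) and theirs. In particular, $\Omega(\eta^{-2})$ copies are needed once $\chi\ge n$ in one dimension, and already once $\chi\ge e^{C\sqrt{\log n}}$ in two dimensions. The upper bound uses two rounds of measurements and is not claimed to be computationally efficient. One round needs $\Omega(\eta^{-2})$ copies at every $\chi\ge2$. For MPSs with $n\le\chi\le2^{n/5}$ and accuracy $\epsilon$, one round needs $\Omega(n\chi^2/(\eta\epsilon)^2)$ copies, so that no nonadaptive measurements and no estimator improve the previously stated rate by more than a factor $\log n$. The main ingredient is a measurement in random bases on short blocks whose outcome distribution has Hellinger affinity at most $2e^{-cn/\chi}$ with white noise, for every MPS. The order $n/\chi$ is optimal.
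\end{abstract}

\section{Introduction}

Quantum state tomography (QST) estimates an unknown density matrix from measurements on copies of it. For an arbitrary state of $n$ qubits, measured one copy at a time, constant accuracy in trace norm costs $\Theta(8^n)$ copies, whether or not the measurements are chosen adaptively~\cite{haah,chen23}. A bound on the rank lowers this cost but leaves it exponential~\cite{haah,nayak}.

Tensor networks remove the exponential dependence. Matrix product states (MPSs) can be learned from polynomially many copies~\cite{cramer}, and guarantees are now available for many related models~\cite{qin24,qin26b,caro}. Qin~\cite{qin26} recently gave a common treatment of these models in the presence of depolarizing noise of strength $\lambda$ in the preparation and $a$ in the measurement. Write $\eta=(1-a)(1-\lambda)$. For Haar-random and design-based measurements, the number of copies stated there for trace-norm error $\epsilon$ is
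\begin{equation}\label{eq:source}
O\left(\frac{\text{rank}\times\text{log-covering number of the class}}{\eta^2\epsilon^2}\right).
\end{equation}
For MPSs of bond dimension $\chi$ this is $O(n\chi^2\log n/(\eta\epsilon)^2)$. The noise factor $\eta^{-2}$ is the same for all classes. It can dominate everything else, since the white-noise description of a large circuit has $\eta$ exponentially small in the expected number of faults~\cite{dalzell}.

Necessary conditions under noise are posed as an open problem in~\cite{qin26}, and the nearby literature does not supply them. The lower bounds of~\cite{haah,chen23,nayak,qin24} concern noiseless copies. Those of~\cite{cotler} treat tasks such as purity testing and Pauli shadow tomography under local noise. Adaptivity is known to help for a particular family of full-rank tensor-network states~\cite{goldar}, while detector noise is known to limit its benefit for estimation in infidelity~\cite{aasen}. This leaves the following question.

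\begin{tcolorbox}[colback=white,left=1mm,top=1mm,bottom=1mm,right=1mm,boxrule=.3pt]
\centering
{\bf Question}: For which tensor-network classes is the factor $\eta^{-2}$ forced on every single-copy protocol?
\end{tcolorbox}

We show that the answer is decided by a threshold in the bond dimension, and that the threshold depends strongly on the lattice. At fixed accuracy and known $\eta\le1/2$, the adaptive single-copy sample complexity is
\[
\frac1\eta+\frac{e^{-\Gamma}}{\eta^2},\qquad
\Gamma=\begin{cases}\Theta(n/\chi)&\text{on a chain},\\ n\chi^{-\Theta(\log\chi)}&\text{on a square lattice},\end{cases}
\]
up to a factor polynomial in $n$, $\chi$, the rank and $\log(1/\eta)$ (Theorem~\ref{thm:ad}). This covers MPSs, projected entangled-pair states (PEPSs), and the low-rank operator models LR-MPO and LR-PEPO of~\cite{qin26}, for all $\chi\ge2$. The framework of~\cite{qin26} itself is nonadaptive. In that setting we show that $\eta^{-2}$ is always necessary, and that for MPSs with $n\le\chi\le2^{n/5}$ the entire rate~\eqref{eq:source} is necessary up to its logarithm (Theorem~\ref{thm:na}).

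The proofs rest on how sharply peaked the measurement outcomes of a tensor-network state can be made. The closest earlier result is due to Lami, De Nardis and Turkeshi~\cite{lami}. They showed that the outcome moments of a \emph{random} MPS exceed their Haar values by a factor $e^{\Theta(n/\chi)}$. We use their second-moment estimate, in operator form, for the one-dimensional lower bound. The upper bound needs a statement that holds for \emph{every} MPS and for typical outcomes, which moments of an ensemble do not provide. We obtain it from a recursive arrangement of measurement blocks in which the purity left across a window nearly doubles at each level. The growth of purity under random measurements was studied in a different setting in~\cite{fhh}. In two dimensions, the numerics of~\cite{lami} indicate Haar-like moments for random isometric PEPSs when $\chi\gg\sqrt n$. We construct PEPSs whose second moments are at most a constant times the Haar value already at $\chi=e^{O(\sqrt{\log n})}$. The construction combines random quadratic phases~\cite{nakata}, the domain-wall expansion of~\cite{hayden}, and the idea of joining small random patches along a line~\cite{shh}. The statistical reductions follow standard patterns: comparison with a fixed reference state for adaptive protocols, as in~\cite{cchl}, and Fano's inequality for nonadaptive ones, as in~\cite{haah,lowe}.

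\subsection{Notation}

Throughout, $D=2^n$ and $e=|0\rangle^{\otimes n}$; in an exponential or a numerical constant, $e$ is Euler's number. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$, and the purity of a state $\rho$ is $\tr(\rho^2)$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$. For two densities, $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is the squared Hellinger distance and $\KL(f\|g)$ is the relative entropy.

\section{Quantum System Characterization}

\subsection{States and Measurements under Depolarizing Noise}

In the model of~\cite{qin26}, a target $\rho$ is prepared as $(1-\lambda)\rho+\lambda I/D$, and each element $A_k$ of a $K$-outcome positive operator-valued measure (POVM) is implemented as $(1-a)A_k+aI/K$. Orthonormal bases and spherical designs satisfy $\tr(A_k)=D/K$. For such POVMs the outcome probabilities equal $\tr(A_k\rho_\eta)$, where
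\begin{equation}\label{eq:noisy}
\rho_\eta=\eta\rho+(1-\eta)\frac ID,\qquad \eta=(1-a)(1-\lambda).
\end{equation}
We therefore study ideal measurements on copies of $\rho_\eta$, with $\eta$ known. Our protocols use only orthonormal bases, so they apply directly to the model of~\cite{qin26}. Our lower bounds allow arbitrary POVMs on $\rho_\eta$. For POVMs with unequal traces, they apply to the model of~\cite{qin26} with $\eta=1-\lambda$, because measurement noise is classical post-processing.

\subsection{Measurement Protocols}

A \emph{single-copy protocol} applies one finite-outcome POVM to each of $N$ copies of $\rho_\eta$ and returns an estimate $\wh\rho$. It may use classical randomness. In an \emph{adaptive} protocol each POVM may depend on all earlier outcomes. In a \emph{nonadaptive} protocol all POVMs are chosen beforehand.

\begin{defi}[Sample complexity]
For a class $\X$ of states, $\Nad$ is the least $N$ for which some adaptive single-copy protocol achieves $\|\wh\rho-\rho\|_1\le\epsilon$ with probability at least $2/3$ for every $\rho\in\X$. The quantity $\Nna$ is defined in the same way with nonadaptive protocols.
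\end{defi}

\section{Structured Quantum States}

All classes below are taken from~\cite{qin26}. They consist of states $\rho=FF^\dagger$ with $F\in\C^{D\times r}$ and $\|F\|_F=1$.

\paragraph*{One-dimensional networks} In a low-rank matrix product operator (LR-MPO),
\[
F(i_1\cdots i_n,j)=X_1^{i_1}\cdots X_B^{i_B,j}\cdots X_n^{i_n},
\]
where the factors are matrices with at most $\chi$ rows and columns. We call the fixed site $B$ the \emph{rank site}. The case $r=1$ is the class of MPSs. Equivalently, an MPS is a pure state with Schmidt rank at most $\chi$ across each cut of the chain.

\paragraph*{Two-dimensional networks} In a low-rank projected entangled-pair operator (LR-PEPO), the qubits occupy a $\sqrt n\times\sqrt n$ square lattice with open boundaries. The factor $F$ is the contraction of one tensor per site along edges of dimension at most $\chi$, and the tensor at the rank site also carries the index $j$. The case $r=1$ is the class of PEPSs.

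\medskip
For every $r$, these classes contain the corresponding pure states, since all but one column of $F$ may vanish. Taking direct sums of tensors shows that a linear combination of two pure states of bond dimensions $\chi_1$ and $\chi_2$ has bond dimension at most $\chi_1+\chi_2$.

\section{Fundamental Limits of Structured Quantum State Tomography}

\subsection{Characterization of Outcome Concentration}

Fix a random orthonormal basis, and let $\mu$ be the law of a uniformly chosen vector from it. When $\rho$ is measured in this basis, the outcome vector $v$ has density
\[
p_\rho(v)=D\,v^\dagger\rho v
\]
with respect to $\mu$. When $\rho_\eta$ is measured, the density is $1-\eta+\eta p_\rho$. An outcome is thus more likely to come from a clean copy than from the noise when $p_\rho(v)\ge1/\eta$. The next two notions quantify whether such outcomes are typical.

\begin{defi}[Affinity and flatness]
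The affinity of $\rho$ under the random basis is $\Aff(\rho)=\int\sqrt{p_\rho}\,d\mu$. For $G\ge1$, a random unit vector $b\perp e$ is $G$-flat if every unit vector $v\in\C^D$ satisfies
\[
\E|v^\dagger b|^2\le\frac4D,\qquad \E|v^\dagger b|^4\le\frac G{D^2}.
\]
\end{defi}

Small affinity means that $p_\rho$ is large at most outcomes produced by $\rho$. Flatness means that no fixed measurement achieves this for a typical member of an ensemble. The following lemma gives matching estimates of both kinds.

\begin{lemma}[Outcome concentration of tensor-network classes]\label{lem:main}
Let $n\ge6$, $\chi\ge2$ and $r\ge1$, and let $\X$, $\Gamma_-$ and $\Gamma_+$ be given by a row of Table~\ref{tab}.
\begin{enumerate}
\item[(i)] There is a partition of the qubits into blocks such that, when each block is measured in an independent Haar-random basis, $\Aff(\rho)\le2e^{-\Gamma_-}$ for every $\rho\in\X$.
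\item[(ii)] There is a $32e^{\Gamma_+}$-flat random vector of bond dimension at most $\chi-1$ on the same lattice.
\end{enumerate}
\end{lemma}

\begin{table}[!ht]
\centering
\caption{An upper bound $P$ on the number of tensor entries, and the concentration exponents.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
\textbf{Class} & $P$ & $\Gamma_-$ & $\Gamma_+$\\
\hline
MPS, LR-MPO & $2\chi^2(n+r)$ & $cn/\chi$ & $2n/\chi$\\
PEPS, LR-PEPO & $2\chi^4(n+r)$ & $n\chi^{-C\log\chi}$ & $n\chi^{-c\log\chi}$\\
\hline
\end{tabular}
\end{table}

The two parts are proved in Appendices~\ref{app:aff} and~\ref{app:flat}. Each shows that the other is sharp up to the constants. Indeed, H\"older's inequality gives $\int p_\rho^2\,d\mu\ge\Aff(\rho)^{-2}$. Hence a class that supports a $G$-flat ensemble contains, for every random basis, a state of affinity at least $G^{-1/2}$.

\subsection{Sample Complexity}

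\paragraph*{Adaptive Quantum State Tomography}
Define
\[
\Phi(\Gamma)=\frac1{\eta\epsilon^2}+\frac1{\eta^2\epsilon^2\,(1+\epsilon^2e^{\Gamma})}.
\]

\begin{theorem}\label{thm:ad}
Let $n\ge6$, $\chi\ge2$, $r\ge1$, $0<\eta\le1/2$ and $0<\epsilon\le1/20$. For each class in Table~\ref{tab},
\begin{equation}\label{eq:main}
\Phi(\Gamma_+)\ \lesssim\ \Nad\ \lesssim\ rP\log\Big(\frac{rP}{\eta\epsilon}\Big)\,\Phi(\Gamma_-).
\end{equation}
The upper bound is attained with two rounds of orthonormal-basis measurements.
\end{theorem}

The proof is in Appendix~\ref{app:ad}. The first round uses the measurement of Lemma~\ref{lem:main}(i) to find a subspace that contains almost all of the target and little of the noise. The second round performs tomography inside that subspace. The lower bound hides a flat vector, with amplitude of order $\epsilon$, behind a known product state.

To interpret the theorem, fix $\epsilon$ and put $s=\log(1/\eta)$. Then, for some $\Gamma$ between $\Gamma_-$ and $\Gamma_+$,
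\begin{equation}\label{eq:exponent}
\log\Nad=s+\max\{s-\Gamma,0\}+O\big(\log(n\chi r)+\log(1+s)\big),
\end{equation}
where the implied constant depends on $\epsilon$. This has three consequences.
\begin{itemize}
\item If $\chi\ge n$ on a chain, or $\chi\ge e^{C\sqrt{\log n}}$ on a square lattice, then $\Gamma_+\le2$. Every single-copy protocol then needs $\Omega(1/(\eta\epsilon)^2)$ copies, at every $\eta\le1/2$.

\item Suppose the noise is strong, in the sense that $s/\log(n\chi r)\to\infty$. On a chain, $\Nad=\eta^{-1+o(1)}$ if $\chi\le cn/s$, and $\Nad=\eta^{-2+o(1)}$ if and only if $\chi s/n\to\infty$. On a square lattice with $n/s\to\infty$, the same change of exponent takes place at $\log\chi=\Theta(\sqrt{\log(n/s)})$.

\item The sample complexity does not factor into a polynomial term for the class and a common term for the noise. For example, take MPSs with fixed $\chi$ and $\eta=e^{-\nu n}$ with fixed $\nu>0$. Then $n^{-1}\log\Nad=\nu+\max\{\nu-\Theta(1/\chi),0\}+o(1)$.
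\end{itemize}

\paragraph*{Nonadaptive Quantum State Tomography}
We now return to the setting of~\cite{qin26}, where all POVMs are fixed in advance.

\begin{theorem}\label{thm:na}
Under the assumptions of Theorem~\ref{thm:ad}, each class in Table~\ref{tab} satisfies
\begin{equation}\label{eq:na1}
\frac1{\eta^2\epsilon^2}\ \lesssim\ \Nna\ \lesssim\ \frac{rP}{\eta^2\epsilon^2}\log\Big(\frac{rP}{\eta\epsilon}\Big).
\end{equation}
For MPSs and LR-MPOs with $\chi\le2^{n/5}$, moreover,
\begin{equation}\label{eq:na2}
\Nna\ \gtrsim\ \frac{n\chi^2}{\eta^2\epsilon^2\,(1+\epsilon^2e^{2n/\chi})}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:na}. The lower bound in~\eqref{eq:na1} shows that the second round in Theorem~\ref{thm:ad} cannot be dropped. The obstruction is the relative sign of a superposition of two unknown basis states. For MPSs with $n\le\chi\le2^{n/5}$, the bound~\eqref{eq:na2} becomes $\Omega(n\chi^2/(\eta\epsilon)^2)$. It matches~\eqref{eq:source} in $n$, $\chi$, $\eta$ and $\epsilon$ simultaneously, up to the factor $\log n$. None of our proofs uses~\eqref{eq:source}.

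\section{Conclusion}

We determined the cost of global depolarizing noise in single-copy tomography of four tensor-network classes, up to polynomial factors and the constants in $\Gamma$. Adaptive measurements can reduce the factor $\eta^{-2}$ by $e^{\Theta(n/\chi)}$ on a chain and by $\exp(n\chi^{-\Theta(\log\chi)})$ on a square lattice, down to $\eta^{-1}$, and no further. Nonadaptive measurements always need $\Omega(\eta^{-2})$ copies.

Several questions remain. The two sides of~\eqref{eq:main} differ by the factor $rP\log(rP/(\eta\epsilon))$, so we have not determined the adaptive dependence on the number of parameters. This matters most when the noise is mild. The leading constants in $\Gamma$ are also open. Our estimator searches over a net and its second round uses global bases, and it would be useful to know whether the same exponents can be reached efficiently. Finally, local noise and full-rank operator classes are not covered by our matching bounds.

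\appendix

\section{Proof of Lemma~\ref{lem:main}(i)}\label{app:aff}

\subsection{Measuring one block}

The first estimate is well known, up to its constant~\cite{sen}.

\begin{lemma}\label{lem:haar}
If $\Delta$ is Hermitian on $\C^q$ and $v$ is a uniformly random unit vector, then $q\,\E|v^\dagger\Delta v|\ge\|\Delta\|_F/\sqrt8$.
\end{lemma}

\begin{proof}
Write $v$ as a normalized complex Gaussian vector. The left side then equals $\E|\sum_i\lambda_iZ_i|$, where $\lambda_i$ are the eigenvalues of $\Delta$ and $Z_i$ are independent exponential variables of mean one. Let $Z_i'$ be independent copies and $\varepsilon_i$ independent uniform signs. Since $Z_i-Z_i'$ is symmetric and $\E|Z_i-Z_i'|=1$,
\[
\E\Big|\sum_i\lambda_iZ_i\Big|\ge\frac12\E\Big|\sum_i\lambda_i(Z_i-Z_i')\Big|\ge\frac12\E\Big|\sum_i\lambda_i\varepsilon_i\Big|\ge\frac{\|\Delta\|_F}{2\sqrt2}.
\]
The last step is Khintchine's inequality with the constant of~\cite{szarek}.
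\end{proof}

The second estimate says that measuring a nearly maximally mixed block adds the purities on its two sides.

\begin{lemma}\label{lem:add}
Let $\psi$ be a pure state of three systems $\mathsf L,\mathsf B,\mathsf R$, with $\dim\mathsf B=q$. Let $x$ and $y$ be the purities of $\mathsf L$ and $\mathsf R$, and let $z=\|\rho_{\mathsf B}-I/q\|_F$. Measure $\mathsf B$ in a Haar-random basis. The expected purity of $\mathsf L$ in the resulting state is at least
\[
(1-2/q)(x+y)-6z^2 .
\]
\end{lemma}

\begin{proof}
Put $\Delta=\rho_{\mathsf B}-I/q$. The outcome $v$ has density $p=1+q\,v^\dagger\Delta v$ with respect to the uniform measure, for which we write $\E_v$. Let $\pi(v)$ be the resulting purity. Since $p\ge p^2(2-p)$, the expected purity satisfies
\begin{equation}\label{eq:lin}
\E_v[p\pi]\ge\E_v[p^2\pi]-\E_v[p^2\pi\,(p-1)].
\end{equation}
Let $S_{\mathsf L},S_{\mathsf B},S_{\mathsf R}$ swap the two copies of the indicated system in $\Psi=\psi\otimes\psi$. Then
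\[
p^2\pi=q^2\,\Psi^\dagger\big(S_{\mathsf L}\otimes(vv^\dagger)^{\otimes2}\big)\Psi,\qquad S_{\mathsf L}S_{\mathsf B}\Psi=S_{\mathsf R}\Psi .
\]
Because $\tr\Delta=0$, the second and third Haar moments give
\[
\E_v(vv^\dagger)^{\otimes2}=\frac{I+S_{\mathsf B}}{q(q+1)},\qquad
\E_v\big[(vv^\dagger)^{\otimes2}\,v^\dagger\Delta v\big]=\frac{(I+S_{\mathsf B})(\Delta\otimes I+I\otimes\Delta)}{q(q+1)(q+2)}.
\]
Therefore $\E_v[p^2\pi]=\frac q{q+1}(x+y)$ and
\[
\E_v[p^2\pi(p-1)]=\frac{2q^2}{(q+1)(q+2)}\Big(\psi^\dagger(\rho_{\mathsf L}\otimes\Delta\otimes I)\psi+\psi^\dagger(I\otimes\Delta\otimes\rho_{\mathsf R})\psi\Big).
\]
The first term in parentheses is $\tr(\Delta Y)$, where $Y=\tr_{\mathsf L}((\rho_{\mathsf L}\otimes I)\rho_{\mathsf{LB}})$. Since $0\preceq\rho_{\mathsf L}\preceq\sqrt x\,I$, we have $0\preceq Y\preceq\sqrt x\,\rho_{\mathsf B}$. Thus
\[
|\tr(\Delta Y)|\le z\sqrt x\,\|\rho_{\mathsf B}\|_F\le z\sqrt x\,(q^{-1/2}+z)\le\frac x{2q}+\frac32z^2.
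\]
The second term is bounded in the same way, with $y$ in place of $x$. Hence $\E_v[p^2\pi(p-1)]\le(x+y)/q+6z^2$, and~\eqref{eq:lin} gives the claim.
\end{proof}

\subsection{From blocks to affinity}

Regard $F$ as a purification of $\rho$, with an $r$-dimensional ancilla attached to the rank site. Measure the blocks one at a time, in any fixed order. For the analysis, we add a random \emph{alarm}. Just before the $i$-th block is measured, let $z_i$ be the Frobenius distance of its current conditional state from the maximally mixed state. Using a fresh coin, raise an alarm with probability $z_i^2/128$. Alarms have no effect on the measurements. We claim that
\begin{equation}\label{eq:alarm}
\Aff(\rho)^3\le\Pr(\text{no alarm}).
\end{equation}

Let $p_i$ be the conditional density of the $i$-th outcome, so that $p_\rho=\prod_ip_i$. Let $\tau_i=\E_vp_i^{1/4}$, where $\E_v$ averages over a uniform vector in the $i$-th block. For $p\ge0$ we have $p^{1/4}\le1+\frac14(p-1)-\frac14(\sqrt p-1)^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:haar},
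\[
\E_v(\sqrt{p_i}-1)^2\ge\tfrac14\big(\E_v|p_i-1|\big)^2\ge z_i^2/32.
\]
So $\tau_i\le1-z_i^2/128$. The variable $Z=\prod_i(p_i^{1/4}/\tau_i)$ has mean one under $\mu$, and $\sqrt{p_\rho}=Z^{2/3}\big(p_\rho\prod_i\tau_i^2\big)^{1/3}$. H\"older's inequality now gives
\[
\Aff(\rho)^3\le\int p_\rho\prod_i\tau_i^2\,d\mu\le\int p_\rho\prod_i\big(1-z_i^2/128\big)\,d\mu,
\]
which is~\eqref{eq:alarm}.

\subsection{MPSs and LR-MPOs}

Define windows of consecutive qubits, divided into blocks, by
\[
W_0=\emptyset,\qquad W_h=W_{h-1}\,\mathsf B_h\,W_{h-1},
\]
where $\mathsf B_h$ is one block of $h+2$ qubits. The length of $W_h$ is $\sum_{i=1}^h(i+2)2^{h-i}\le4\cdot2^h$. To measure $W_h$, first measure its left copy of $W_{h-1}$, then its right copy, and finally $\mathsf B_h$.

Call a pure state of $\mathsf L\,W_h\,\mathsf R$ \emph{admissible} if its Schmidt rank is at most $\chi$ across every cut of $W_h$, including the two ends. Here $\mathsf L$ and $\mathsf R$ are arbitrary finite-dimensional systems. After $W_h$ has been measured, $\mathsf L$ and $\mathsf R$ have a common purity $\pi$. Put $\theta=10^{-3}$. Define the \emph{score} to be $1$ if an alarm was raised, and $\theta\pi$ otherwise. Let $\Sigma_h$ be the infimum of the expected score over admissible states. A state of rank at most $\chi$ has purity at least $1/\chi$, so $\Sigma_0\ge\theta/\chi$. We claim that
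\begin{equation}\label{eq:rec}
\Sigma_h\ge2t\,(1-\sqrt t)\,(1-2^{-h-1})\qquad\text{whenever }0\le t\le\Sigma_{h-1}.
\end{equation}
We follow the three stages of the measurement.

\begin{itemize}
\item \textbf{Left copy.} Let $Q_1$ be the event that this stage raises no alarm, and put $k_1=1-\Pr(Q_1)$. Let $\sigma$ be the state of $\mathsf L$ at the end of the stage, and put $x_0=\tr(\sigma^2)$. Treating everything to the right of this copy as one system gives
\begin{equation}\label{eq:stage1}
k_1+\theta\,\E[x_0\mathbf 1_{Q_1}]\ge t.
\end{equation}

\item \textbf{Right copy.} Condition on the first stage. The remaining state is admissible for the right copy, with left system $\mathsf{LB}_h$, because a projection on one side of a cut cannot increase the Schmidt rank. Let $Q_2$ be the event that the second stage raises no alarm, and let $k_2$ be the conditional probability of its complement. Let $\sigma'$ be the new state of $\mathsf L$, and let $x$ and $y$ be the new purities of $\mathsf L$ and $\mathsf R$. With $\E'$ denoting conditional expectation,
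\[
k_2+\theta\,\E'[y\mathbf 1_{Q_2}]\ge t.
\]
Also $\E'\sigma'=\sigma$, $x\ge2\tr(\sigma\sigma')-x_0$ and $0\le\tr(\sigma\sigma')\le\sqrt{x_0}$. These imply $\E'[x\mathbf 1_{Q_2}]\ge x_0-2\sqrt{x_0}\,k_2$. Consequently,
\[
k_2+\theta\,\E'[(x+y)\mathbf 1_{Q_2}]\ge\theta x_0+(1-2\theta\sqrt{x_0})\,t\ge(1-\sqrt t)(\theta x_0+t),
\]
where the last step uses $2\sqrt{x_0}\,t\le\sqrt t\,x_0+t^{3/2}$. Now average over the first stage, and put $Q=Q_1\cap Q_2$. Using $1-t\ge1-\sqrt t$ and~\eqref{eq:stage1}, we obtain
\begin{align}
\Pr(Q^c)+\theta\,\E[(x+y)\mathbf 1_Q]&\ge k_1+(1-\sqrt t)\big(\theta\,\E[x_0\mathbf 1_{Q_1}]+t(1-k_1)\big)\nonumber\\
&\ge(1-\sqrt t)\big(k_1+\theta\,\E[x_0\mathbf 1_{Q_1}]+t\big)\ge2t(1-\sqrt t).\label{eq:stage2}
\end{align}

\item \textbf{Middle block.} Condition on the first two stages, and suppose that $Q$ holds. Apply Lemma~\ref{lem:add} with $q=2^{h+2}$. Since $\pi\le1$ and $(1-\theta)/128\ge6\theta$, the conditional expected score is at least
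\[
(1-\theta)\frac{z^2}{128}+\theta\big((1-2^{-h-1})(x+y)-6z^2\big)\ge\theta(1-2^{-h-1})(x+y).
\]
On $Q^c$ the score is $1$. Together with~\eqref{eq:stage2}, this proves~\eqref{eq:rec}.
\end{itemize}

Set $t_0=\theta/\chi$ and $t_h=2t_{h-1}(1-\sqrt{t_{h-1}})(1-2^{-h-1})$. Choose $H$ with $8\chi<2^H\le16\chi$. For $h\le H$, induction gives $0\le t_h\le\Sigma_h$ and $t_h\le2^h\theta/\chi$. In particular $\sum_{h<H}\sqrt{t_h}\le\sqrt{8\theta}/(1-2^{-1/2})<1/3$. Since also $\sum_{h\ge1}2^{-h-1}=1/2$,
\[
\Sigma_H\ge t_H\ge8\theta\cdot\tfrac23\cdot\tfrac12>2\theta.
\]
The score is at most $\theta$ when there is no alarm. So measuring $W_H$ raises an alarm with probability at least $\theta$, for every admissible state.

The window $W_H$ has length at most $64\chi$. Place $\lfloor n/(64\chi)\rfloor$ disjoint copies of it on the chain, and let each remaining qubit be a block. At most one window contains the rank site. For each other window the purification is admissible, also after conditioning on outcomes outside that window. Measuring the windows in turn gives
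\[
\Pr(\text{no alarm})\le(1-\theta)^{n/(64\chi)-2}.
\]
By~\eqref{eq:alarm}, $\Aff(\rho)\le2e^{-cn/\chi}$.

\subsection{PEPSs and LR-PEPOs}

Let $\ell=\lceil4\log_2\chi\rceil+1$. Use $\lfloor\sqrt n/\ell\rfloor^2$ disjoint $\ell\times\ell$ squares as blocks, and let each remaining qubit be a block. At least $n/(4\ell^2)-2$ squares avoid the rank site. Such a square has dimension $q=2^{\ell^2}$ and at most $4\ell$ boundary edges. Its reduced state is therefore supported on a subspace of dimension at most $\chi^{4\ell}\le q/2$. This remains true after conditioning on other blocks. Hence $z^2\ge2/q-1/q=1/q$ whenever such a square is measured. By~\eqref{eq:alarm},
\[
\Aff(\rho)\le2\exp\Big(-\frac{n}{1536\,\ell^2\,2^{\ell^2}}\Big)\le2\exp\big(-n\chi^{-C\log\chi}\big).
\]
This completes the proof.\qed

\section{Proof of Lemma~\ref{lem:main}(ii)}\label{app:flat}

\subsection{MPSs}\label{app:flatmps}

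We use random MPSs of the kind studied in~\cite{garnerone,lami}, described through nested subspaces. Put $m=n-1$ and $\chi_0=\chi-1$. Let $d_j=\min\{2^j,\chi_0\}$ for $0\le j<m$, and let $d_m=1$. Start from $V_0=\C$. Given $V_{j-1}$, choose $V_j$ uniformly among the $d_j$-dimensional subspaces of $V_{j-1}\otimes\C^2$. Let $u$ be a uniform unit vector in $V_m$, and set $b=|1\rangle\otimes u$. Then $b\perp e$. Since $u\in V_j\otimes(\C^2)^{\otimes(m-j)}$ for every $j$, the bond dimension of $b$ is at most $\chi_0$.

Let $\Pi_j$ project onto $V_j$, and put $q_j=2d_{j-1}$. Given $V_{j-1}$, the mean of $\Pi_j$ is $(d_j/q_j)\,\Pi_{j-1}\otimes I$. Hence $\E\,uu^\dagger=I/2^m$. The conditional mean of $\Pi_j^{\otimes2}$ is scalar on the symmetric and antisymmetric subspaces of $(V_{j-1}\otimes\C^2)^{\otimes2}$, with respective values
\[
\frac{d_j(d_j+1)}{q_j(q_j+1)}\ \ge\ \frac{d_j(d_j-1)}{q_j(q_j-1)}.
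\]
Bounding it by the larger value and iterating gives
\[
\E(uu^\dagger)^{\otimes2}\preceq4^{-m}\prod_{j=1}^m\frac{1+1/d_j}{1+1/q_j}\,I\preceq2e^{m/\chi_0}\,4^{-m}I.
\]
Indeed, a factor with $j<m$ equals $1$ if $d_j=q_j$ and is at most $1+1/\chi_0$ otherwise, and the last factor is at most $2$. As $\chi_0\ge\chi/2$, the vector $b$ is $8e^{2n/\chi}$-flat.

\subsection{PEPSs}

We first construct an unnormalized random PEPS $g$ of bond dimension at most $\chi-1$ such that, for all unit vectors $v$,
\begin{equation}\label{eq:g}
\E\,gg^\dagger=I/D,\qquad \E|v^\dagger g|^4\le2e^{\Gamma_+}/D^2.
\end{equation}
For $\chi\le64$, a uniform computational basis vector works. Its fourth moment is at most $2^n/D^2$, and $n\log2\le\Gamma_+$ if $c$ is small. For $\chi\ge65$, put $\ell=\min\{\lfloor\frac16\log_2(\chi-1)\rfloor,\sqrt n\}$.

\begin{itemize}
\item \textbf{Construction.} Divide each side of the lattice into intervals with lengths in $[\ell,2\ell)$. This divides the lattice into $k\le n$ rectangular patches. Order them along a snake, so that consecutive patches share a side. Between patches $j$ and $j+1$, introduce a string $\alpha_j$ of $\ell^2$ bits, which takes $K=2^{\ell^2}$ values. The strings $\alpha_0$ and $\alpha_k$ are empty. If $x_j$ denotes the physical bits of patch $j$, set
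\[
g(x)=\frac1{\sqrt{DK^{k-1}}}\sum_{\alpha}\prod_{j=1}^kT_j(x_j,\alpha_{j-1},\alpha_j),\qquad
T_j(w)=\exp\Big(\mathrm i\sum_{i\le i'}\varphi_{j,i,i'}\,w_iw_{i'}\Big).
\]
The angles $\varphi_{j,i,i'}$ are independent and uniform on $[0,2\pi)$.

\item \textbf{Bond dimension.} Split each $\alpha_j$ into $\ell$ pieces of $\ell$ bits. Within a patch, let group $i$ consist of the physical bits in row $i$ and, if $i\le\ell$, the $i$-th pieces of the two adjoining strings. Copy group $i$ along the horizontal edges of row $i$. Also copy it along the vertical edges of column $i$ if $i\le\ell$, or of column $i-\ell$ if $i>\ell$. The site tensors enforce equality of the copies. Each horizontal edge carries at most $4\ell$ bits, and each vertical edge at most $6\ell$.

Any two groups meet where the row of one crosses the column of the other. So each factor of $T_j$ can be absorbed into one site tensor. The $i$-th piece of $\alpha_j$ passes to the next patch on the edge in row $i$ or column $i$, according to the side that the patches share. Thus $g$ is a PEPS of bond dimension at most $2^{6\ell}\le\chi-1$.

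\item \textbf{Moments.} View $T_j$ as a vector. The linear phases give $\E\,T_jT_j^\dagger=I$, and hence $\E\,gg^\dagger=I/D$. For bit strings $w,y,w',y'$, the mean of $T_j(w)T_j(y)\overline{T_j(w')T_j(y')}$ is one if $ww^\top+yy^\top=w'w'^\top+y'y'^\top$ over the integers, and zero otherwise. The diagonal of this identity gives $w+y=w'+y'$. It then follows that $(w-y)(w-y)^\top=(w'-y')(w'-y')^\top$, so $\{w,y\}=\{w',y'\}$. With $S$ denoting the swap,
\[
\E(T_jT_j^\dagger)^{\otimes2}=I+S-\sum_w|w,w\rangle\langle w,w|\preceq I+S.
\]
The scalar $v^\dagger g$ is a linear function of $T_1\otimes\cdots\otimes T_k$. Its fourth absolute moment can therefore only increase if each of these operators is replaced by $I+S$. Expand over the set $A$ of patches that receive $S$. A bond contributes $K^2$ if its two patches receive the same operator, and $K$ otherwise. Let $\partial A$ be the set of bonds of the second kind, and let $v_A$ be the reduced state of $v$ on $A$. Then
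\[
D^2\,\E|v^\dagger g|^4\le\sum_AK^{-|\partial A|}\tr(v_A^2)\le2(1+1/K)^{k-1}.
\]
If $\ell=\sqrt n$, then $k=1$. Otherwise $(k-1)/K\le n2^{-\ell^2}\le n\chi^{-c\log\chi}$. This proves~\eqref{eq:g}.

\item \textbf{Normalization.} Let $f=\sqrt2\,(|1\rangle\langle1|\otimes I)g$, with the projector acting on one qubit. This does not increase the bond dimension. We have $f\perp e$, $\E\|f\|^2=1$, $\E|v^\dagger f|^2\le2/D$ and $\E|v^\dagger f|^4\le8e^{\Gamma_+}/D^2$. Reweight the law of $f$ by $\|f\|^2\mathbf 1\{\|f\|^2\ge1/2\}$, which has mean at least $1/2$, and set $b=f/\|f\|$. Under the new law, $\E|v^\dagger b|^2\le4/D$ and $\E|v^\dagger b|^4\le32e^{\Gamma_+}/D^2$.
\end{itemize}
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:ad}}\label{app:ad}

\subsection{Lower bound}\label{app:lower}

Refining a POVM loses no information. We may therefore assume that its elements are $w_kv_kv_k^\dagger$, with unit vectors $v_k$ and $\sum_kw_k=D$. For any noisy state, outcome $k$ has probability at least $w_k/(2D)$, because $\eta\le1/2$. Let $f_\rho$ and $f_{\rho'}$ be the outcome laws for $\rho_\eta$ and $\rho'_\eta$. The inequality $\KL(f\|g)\le\sum_k(f_k-g_k)^2/g_k$ gives
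\begin{equation}\label{eq:kl}
\max\{\KL(f_\rho\|f_{\rho'}),\KL(f_{\rho'}\|f_\rho)\}\le2\eta^2D\sum_kw_k\big(v_k^\dagger(\rho-\rho')v_k\big)^2.
\end{equation}

Let $b$ be the $G$-flat vector of Lemma~\ref{lem:main}(ii), with $G=32e^{\Gamma_+}$. Put $\delta=10\epsilon\le1/2$ and
\[
\psi_b=\sqrt{1-\delta^2}\,e+\delta b,\qquad \rho_b=\psi_b\psi_b^\dagger\in\X,\qquad \sigma=(1-\delta^2)ee^\dagger+\delta^2I/D.
\]
The reference state $\sigma$ need not belong to $\X$. For every unit vector $v$,
\[
\big(v^\dagger(\rho_b-\sigma)v\big)^2\le8\delta^2|v^\dagger e|^2|v^\dagger b|^2+2\delta^4\big(|v^\dagger b|^4+D^{-2}\big).
\]
Now use flatness and $\sum_kw_k|v_k^\dagger e|^2=1$. For any POVM chosen independently of $b$, the right side of~\eqref{eq:kl} for the pair $(\rho_b,\sigma)$ has mean at most
\begin{equation}\label{eq:kappa}
\kappa=64\eta^2\delta^2+8\eta^2\delta^4G\lesssim\eta^2\epsilon^2(1+\epsilon^2e^{\Gamma_+}).
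\end{equation}

Fix a successful $N$-copy protocol. Let $\mathcal P_b$ and $\mathcal P_0$ be the laws of its transcript, including its random choices, for the targets $\rho_b$ and $\sigma$. In the chain rule for $\KL(\mathcal P_0\|\mathcal P_b)$, histories are drawn from $\mathcal P_0$. The POVMs that occur are then independent of $b$, so
\[
\E_b\KL(\mathcal P_0\|\mathcal P_b)\le N\kappa.
\]

Suppose that one estimate is within $\epsilon$ of both $\rho_b$ and $\rho_{b'}$. Since $(\rho_b-\rho_{b'})e=\delta\sqrt{1-\delta^2}\,(b-b')$, we get $\|b-b'\|\le1/4$, and therefore
\begin{equation}\label{eq:close}
|b^\dagger b'|^2\ge0.9.
\end{equation}
By Markov's inequality, any fixed estimate is thus accurate for a random $b$ with probability at most $5/D\le5/64$. The same holds for an estimate generated under $\mathcal P_0$. Under $\mathcal P_b$ the success probability is at least $2/3$. So the mean total variation distance between $\mathcal P_0$ and $\mathcal P_b$ exceeds $1/2$. Pinsker's and Jensen's inequalities give $N\kappa\ge1/2$, which yields the second term of $\Phi(\Gamma_+)$.

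For the first term, fix $b$ and compare $\rho_b$ with $\rho_{-b}$. Their trace-norm distance is $4\delta\sqrt{1-\delta^2}>2\epsilon$, so the two transcript laws must be at total variation distance at least $1/3$. Since $\psi_b^\dagger\psi_{-b}=1-2\delta^2$, we have $\frac12\|\rho_b^{\otimes j}-\rho_{-b}^{\otimes j}\|_1\le2\delta\sqrt j$. By~\eqref{eq:noisy}, each copy is independently clean with probability $\eta$ and maximally mixed otherwise. The total variation distance is therefore at most $2\delta\sqrt{N\eta}$. This gives $N\gtrsim1/(\eta\epsilon^2)$.

\subsection{Covering numbers}

We need nets for normalized states that do not rely on a canonical form. As in~\cite{khavari}, we use Warren's theorem~\cite{warren}: if $k\ge\nu$, then $k$ real polynomials of degree at most $d$ in $\nu$ variables realize at most $(4edk/\nu)^\nu$ sign patterns in $\{\pm1\}^k$.

\begin{lemma}\label{lem:net}
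For $0<\zeta\le1$, each class in Table~\ref{tab} contains a trace-norm $\zeta$-net $\mathcal N$ with $\log|\mathcal N|\lesssim P\log(nr/\zeta)$.
\end{lemma}

\begin{proof}
It suffices to bound the size $J$ of a finite $\zeta$-separated subset. Two of its members satisfy $\|\rho-\rho'\|_F\ge\zeta/\sqrt{2r}$. The vectors $(\rho,1)$ and $(\rho',1)$ have norm at most $\sqrt2$, so the sine of their angle is at least $\|\rho-\rho'\|_F/2$. A uniformly random hyperplane through the origin therefore separates them with probability at least $\zeta/(9\sqrt r)$. By a union bound, some $k=2P+\lceil18\sqrt r\log J/\zeta\rceil$ hyperplanes avoid all $J$ points and separate all pairs.

The side of a hyperplane on which $(FF^\dagger,1)$ lies is the sign of a polynomial of degree at most $2n$ in the real and imaginary parts of the tensor entries. Warren's theorem with $\nu=2P$ gives $J\le(4enk/P)^{2P}$. So $x=(\log J)/P$ satisfies $x\le2\log(Cn\sqrt r/\zeta)+2\log(1+x)$, which implies $x\lesssim\log(nr/\zeta)$.
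\end{proof}

\subsection{Upper bound}\label{app:upper}

We use the standard bound for maximum likelihood in a finite family $\mathcal N$ that contains the true density $f$. Given $M$ independent samples, the likelihood of $g$ is at least that of $f$ with probability at most $(\int\sqrt{fg})^M\le e^{-Mh^2(f,g)/2}$, by Markov's inequality. So with probability at least $0.9$ the maximizer $\wh f$ satisfies
\begin{equation}\label{eq:mle}
h^2(f,\wh f)\le2\log(10|\mathcal N|)/M.
\end{equation}

Let $\mathcal N$ be the net of Lemma~\ref{lem:net}, with $\zeta$ chosen below. Put
\[
\gamma=\Big(\frac\epsilon{24}\Big)^2,\qquad L=\max\Big\{1,\frac{\gamma^2e^{2\Gamma_-}}4\Big\},\qquad \omega=\frac{\eta^2L}{1+\eta L},\qquad M=\Big\lceil\frac{32r\log(10|\mathcal N|)}{\gamma\omega}\Big\rceil.
\]
Each round uses $M$ copies, so the right side of~\eqref{eq:mle} is at most $\gamma\omega/(16r)$. Suppose first that the target $\rho$ lies in $\mathcal N$.

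\begin{itemize}
\item \textbf{First round.} We find a projector $\Pi$ with
\begin{equation}\label{eq:filter}
\operatorname{rank}\Pi\le4D/L,\qquad \tr(\rho(I-\Pi))\le4\gamma.
\end{equation}
If $L=1$, take $\Pi=I$ without measuring. Otherwise use the measurement of Lemma~\ref{lem:main}(i), with a fresh basis for each copy. Let $\rho_1\in\mathcal N$ maximize the likelihood, and put $T=\{v:p_{\rho_1}(v)\ge L/2\}$. Then $\mu(T)\le2/L$. Lemma~\ref{lem:main}(i) gives
\[
\int_{\{p_\rho<L\}}p_\rho\,d\mu\le\sqrt L\,\Aff(\rho)\le\gamma.
\]
On $\{p_\rho\ge L\}\setminus T$ we have $p_{\rho_1}\le p_\rho/2$, and hence
\[
\Big(\sqrt{1-\eta+\eta p_\rho}-\sqrt{1-\eta+\eta p_{\rho_1}}\Big)^2\ge\frac{\eta^2p_\rho^2}{16(1+\eta p_\rho)}\ge\frac{\omega\,p_\rho}{16}.
\]
When~\eqref{eq:mle} holds, this set has $p_\rho$-mass at most $\gamma$. So $\int_{T^c}p_\rho\,d\mu\le2\gamma$. The operator $Y=D\int_Tvv^\dagger d\mu$ then satisfies $0\preceq Y\preceq I$, $\tr Y\le2D/L$ and $\tr(\rho(I-Y))\le2\gamma$. Let $\Pi$ be its spectral projector for eigenvalues at least $1/2$. Since $\Pi\preceq2Y$ and $I-\Pi\preceq2(I-Y)$, we obtain~\eqref{eq:filter}.

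\item \textbf{Second round.} Let $V$ be the range of $\Pi$ and $q=\dim V$. Measure each copy in a fresh Haar-random basis of $V$, completed by a fixed basis of $V^\perp$. Let $\wh\rho$ maximize the likelihood among those $\rho'\in\mathcal N$ with $\tr(\rho'(I-\Pi))\le4\gamma$, and let it be arbitrary if there are none. Under~\eqref{eq:filter}, this family contains $\rho$.

Outcomes in $V$ have density $q\,v^\dagger\rho_\eta v$ with respect to the uniform measure on the unit sphere of $V$. Their total probability is at most $\eta+4/L$, for any target. Put $\Delta=\Pi(\rho-\wh\rho)\Pi$, and let $h^2$ be the squared Hellinger distance between the outcome laws for $\rho$ and $\wh\rho$. Lemma~\ref{lem:haar} and the Cauchy--Schwarz inequality give
\[
\frac{\eta^2\|\Delta\|_F^2}8\le\big(\eta q\,\E_v|v^\dagger\Delta v|\big)^2\le4\Big(\eta+\frac4L\Big)h^2 .
\]
When~\eqref{eq:mle} holds, $\|\Delta\|_F^2\le128h^2/\omega\le8\gamma/r$. Every state satisfies $\|\rho'-\Pi\rho'\Pi\|_1\le2\sqrt{\tr(\rho'(I-\Pi))}$, and $\Delta$ has rank at most $2r$. Therefore
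\[
\|\rho-\wh\rho\|_1\le8\sqrt\gamma+\sqrt{2r}\,\|\Delta\|_F\le12\sqrt\gamma=\epsilon/2.
\]
\end{itemize}
Both rounds succeed with probability at least $0.8$.

To treat arbitrary targets, put $y=rP/(\eta\epsilon)$ and $\zeta=c_0y^{-4}$. Then $\log|\mathcal N|\lesssim P\log(y/c_0)$. Since $1/\omega\le2/\eta^2$, also $M\lesssim y^2\log(y/c_0)$. For a small universal $c_0$ we thus have $M\zeta\le0.1$ and $\zeta\le\epsilon/2$. Replacing a target by a net point within $\zeta$ changes the transcript law on $2M$ copies by at most $M\zeta$ in total variation. So every target is estimated within $\epsilon$ with probability at least $0.7$. Finally,
\[
\frac1\omega=\frac1\eta+\frac1{\eta^2L},\qquad L\ge\sqrt L\gtrsim1+\epsilon^2e^{\Gamma_-},
\]
and therefore $2M\lesssim rP\log(y)\,\Phi(\Gamma_-)$. This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:na}}\label{app:na}

\subsection{Proof of \eqref{eq:na1}}

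For the upper bound, run only the second round of Appendix~\ref{app:upper}, with $L=1$ and $\Pi=I$.

For the lower bound, put $\delta=10\epsilon$ and choose distinct bit strings $x,y$ uniformly at random. The states $\sqrt{1-\delta^2}\,|x\rangle\pm\delta|y\rangle$ have bond dimension at most two, and their trace-norm distance exceeds $2\epsilon$. For a fixed POVM, the mean of the right side of~\eqref{eq:kl} for this pair is at most
\[
32\eta^2\delta^2D\sum_kw_k\,\E_{x,y}|v_k(x)|^2|v_k(y)|^2\le\frac{32\eta^2\delta^2D^2}{D(D-1)}\le64\eta^2\delta^2.
\]
For a nonadaptive protocol, some pair therefore has transcript laws with relative entropy at most $64N\eta^2\delta^2$. Success requires total variation distance at least $1/3$. Pinsker's inequality gives $N\gtrsim1/(\eta\epsilon)^2$.

\subsection{Proof of \eqref{eq:na2}}

If $n\chi^2$ is below any fixed constant, the claim follows from Theorem~\ref{thm:ad}. So assume that $n\chi^2$ is large. As $\chi\le2^{n/5}$, the number $n$ is then large too. Use the ensemble $b=|1\rangle\otimes u$ of Appendix~\ref{app:flatmps}, with its notation. Note that $\chi_0\le2^{m/4}$. Let $\mathcal J$ be the set of integers in $[m/4+1,\,3m/4]$. Then $|\mathcal J|\ge n/3$, and $d_{j-1}=d_j=\chi_0$ for $j\in\mathcal J$.

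\begin{itemize}
\item \textbf{Most states are strongly entangled.} Let $u_{\le j}$ be the reduced state of $u$ on its first $j$ qubits, and put $x_j=\E\tr(u_{\le j}^2)$. Given $V_{j-1}$, the law of $u_{\le j}$ is unitarily invariant on $V_{j-1}\otimes\C^2$. Write $d=d_{j-1}$. The mean squared norm of the traceless part of $u_{\le j}$ is spread evenly over $4d^2-1$ orthogonal directions. Tracing out qubit $j$ keeps $d^2-1$ of these and doubles their squared norms. Hence
\[
x_{j-1}\le\frac1d+\frac{2(d^2-1)}{4d^2-1}\,x_j\le\frac1{d_{j-1}}+\frac{x_j}2.
\]
Starting from $x_m=1$, we obtain $x_j\le2/\chi_0+2^{-(m-j)}\le3/\chi_0$ for $j\in\mathcal J$. Call $u$ \emph{regular} if $\tr(u_{\le j}^2)\le36/\chi_0$ for at least half of the $j\in\mathcal J$. Two applications of Markov's inequality show that $u$ is regular with probability at least $5/6$.

\item \textbf{Regular states have neighborhoods of small probability.} Fix a regular vector $\phi$. We claim that
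\begin{equation}\label{eq:ball}
\Pr\big(|\phi^\dagger u|^2\ge0.9\big)\le e^{-cn\chi^2}.
\end{equation}
This event forces $\tr(\Pi_j\phi_{\le j})\ge0.9$ for every $j$. Take $j\in\mathcal J$ with $\tr(\phi_{\le j}^2)\le36/\chi_0$, and condition on $V_1,\dots,V_{j-1}$. Then $\Pi_j=U\Pi U^\dagger$, where $U$ is Haar-random on a space of dimension $2\chi_0$ and $\Pi$ is a fixed projector of rank $\chi_0$. The function $U\mapsto\tr(U\Pi U^\dagger\phi_{\le j})$ has mean at most $1/2$. Its Lipschitz constant in Frobenius norm is at most $2\|\phi_{\le j}\|_F\le12/\sqrt{\chi_0}$.

By \cite[Corollary~17]{meckes}, a $\Lambda$-Lipschitz function of a Haar unitary in dimension $q$ exceeds its mean by $t$ with probability at most $\exp(-qt^2/(12\Lambda^2))$. So the conditional probability of reaching $0.9$ is at most $e^{-c\chi_0^2}$. Multiplying over the at least $n/6$ such indices proves~\eqref{eq:ball}.

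\item \textbf{Fano's inequality.} Use $\rho_b$, $\sigma$, $\kappa$, $\mathcal P_b$ and $\mathcal P_0$ from Appendix~\ref{app:lower}. The POVMs of a nonadaptive protocol are independent of $b$ under $\mathcal P_b$ as well. So~\eqref{eq:kl} now gives $\E_b\KL(\mathcal P_b\|\mathcal P_0)\le N\kappa$. Consider the event that $u$ is regular and $\|\wh\rho-\rho_b\|_1\le\epsilon$. If the transcript is drawn from $\mathcal P_b$, it has probability at least $2/3-1/6=1/2$. If the transcript is drawn from $\mathcal P_0$, independently of $b$, then~\eqref{eq:close} and~\eqref{eq:ball} bound its probability by $e^{-cn\chi^2}$. The data-processing inequality yields
\[
N\kappa\ge\tfrac12\,cn\chi^2-\log2\gtrsim n\chi^2.
\]
\end{itemize}
Substituting~\eqref{eq:kappa} with $\Gamma_+=2n/\chi$ gives~\eqref{eq:na2}. This completes the proof.\qed

\end{document}
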